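# Eigenvalue-Constrained Sets Determined by Their Faces

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We show that several basic eigenvalue-constrained sets can be recovered from the inclusion order of their faces. Consider real, complex or quaternionic Hermitian matrices of order $n\ge3$. A finite-dimensional compact convex set whose lattice of all faces is isomorphic to that of the spectral norm ball, the trace norm ball, or the convex hull of the rank-$k$ orthogonal projections is projectively equivalent to that set. We assume no symmetry, smoothness, continuity or equality of dimensions. We also prove that a proper convex cone has a modular face lattice exactly when it is a direct sum of strictly convex cones and symmetric cones. This answers two questions of Labardini-Fragoso, Neumann-Coto and Takane. Finally, the convex hull of the unitary similarity class of a nonscalar Hermitian matrix of order $n\ge3$ is determined by its face lattice if and only if the matrix has just two distinct eigenvalues.

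## 1. INTRODUCTION

The faces of the positive semidefinite cone correspond to subspaces, as the faces of the orthant correspond to subsets. Lewis [11] placed this parallel in a general setting. He computed the exposed faces of any closed convex set of symmetric matrices defined by eigenvalue constraints, with the semidefinite cone and the spectral and trace norm balls as his main illustrations. Later work treats all faces and other group actions [4, 14, 15].

These results pass from a symmetry group to a facial structure. We ask whether one can go back. If a convex set has the faces of an eigenvalue-constrained set, must it be that set in other coordinates?

Call a compact convex set *determined by its faces* if every finite-dimensional compact convex set with an isomorphic face lattice is projectively equivalent to it. Projective equivalence means that the cones over the two sets are linearly isomorphic. The lattice isomorphism is only an order isomorphism: it need not preserve dimension or be continuous.

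The diagonal analogy suggests a negative answer. The three-dimensional cube and the octahedron can both be deformed, without changing their face lattices, into projectively inequivalent polytopes. Their matrix counterparts behave differently.

Let $\mathbf F$ be $\mathbf R$, $\mathbf C$ or the quaternions $\mathbf H$, and let $\mathscr H(n)$ be the space of $n\times n$ Hermitian matrices over $\mathbf F$. Our main results (Theorems 6.1 and 7.2) say that, for $n\ge3$ and $0<k<n$, each of the sets
$$
\{X\mid 0\preceq X\preceq I,\ \operatorname{tr}X=k\},\qquad
\{X\mid \max_i|\lambda_i(X)|\le1\},\qquad
\Big\{X\Bigm| \sum_i|\lambda_i(X)|\le1\Big\}
$$
is determined by its faces. The first is the convex hull of the rank-$k$ projections, often called the *Fantope*. For $k=1$ it is a base of the semidefinite cone $\mathscr H(n)_+$.

For the semidefinite cone, one lattice identity is enough. Theorem 6.2 shows that an indecomposable proper cone whose face lattice is modular, of length at least three, is a semidefinite cone over $\mathbf R$, $\mathbf C$ or $\mathbf H$, or the $3\times3$ semidefinite cone over the octonions $\mathbf O$. The Koecher–Vinberg characterization of symmetric cones assumes homogeneity and self-duality [7], and that of Barnum and Hilgert [2] assumes a spectral property and a transitive group action. Here all these properties follow from modularity.

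The closest earlier work is by Labardini-Fragoso, Neumann-Coto and Takane [10]. They consider bodies with irreducible modular face lattice that are not strictly convex. Outside dimensions $8$, $14$ and $26$ they obtain a face-preserving *homeomorphism* onto a base of a semidefinite cone, and in dimension $5$ they prove projective uniqueness. They ask whether projective uniqueness holds whenever the lattice is a classical projective space, and whether two bodies of equal dimension can define nonisomorphic projective planes. The answers are yes and no, respectively.

We borrow two ideas. Projection from the span of a line, used in Section 3, comes from the incidence geometry of Veronese varieties [12, 8]. In particular, [8] characterizes Veronesean representations of Moufang planes by axioms on ovoids. Convexity lets us prove the intersection and tangency properties assumed there. The comparison of Hessians with the ambient dimension in Section 5 is in the spirit of Kuiper's work on tight immersions [9].

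Our hypotheses concern all faces, not only the exposed ones. We do not treat singular-value constraints on rectangular matrices. Section 8 gives eigenvalue-constrained sets that are not determined by their faces.

## 2. FACE LATTICES AND LINEAR MAPS

A convex cone $K$ is *proper* if it is closed, contains no line, and spans its finite-dimensional ambient space $V$. We write $L(K)$ for its lattice of nonempty faces, and use the following standard facts [13, Section 18].

- Each face $F$ is generated by its extreme rays, and $K\cap\operatorname{span}F=F$.
- For $a,b\in K$, the point $a+b$ lies in the relative interior of the smallest face containing both.
- Maximal proper faces are exposed.

An isomorphism of face lattices is *linear* if it is induced by a linear isomorphism of the cones.

**LEMMA 2.1 (Injectivity).** *Let $K_0\subset V_0$ and $K\subset V$ be proper cones, and let $\varphi:L(K_0)\to L(K)$ be an isomorphism. Suppose a linear map $\Lambda:V\to V_0$ sends $\varphi(R)$ onto $R$ for each extreme ray $R$ of $K_0$. Then $\Lambda$ is invertible and $\varphi$ is linear.*

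*Proof.* We have $\Lambda\varphi(F)=F$ for every face $F$. Thus $\Lambda$ is surjective, and sends interior points of $K$ to interior points of $K_0$ and boundary points to boundary points. Every line through an interior point of $K$ meets the boundary, so no such line is parallel to $\ker\Lambda$. ∎

**LEMMA 2.2.** *Two injective linear maps on $\mathscr H(m)$ that send each extreme ray of $\mathscr H(m)_+$ to the same ray differ by a positive factor.*

*Proof.* The maps differ by an automorphism having every rank-one projection as an eigenvector. These projections form a connected spanning set, so the eigenvalue is constant. ∎

We regard $\mathbf F^n$ as a right vector space, and write $P_U$ for the orthogonal projection onto a subspace $U$. The nonempty faces of $\{0\preceq X\preceq I\}$ are the sets $\{P_S\preceq X\preceq P_T\}$ with $S\subset T$ (cf. [11, Corollary 6.2]). Indeed, each is an intersection of faces of the two semidefinite constraints. Intersecting with $\operatorname{tr}X=k$, we see that the proper cone
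$$
\mathscr K(n,k)=\operatorname{cone}\{P_U\mid\dim U=k\}\qquad(0<k<n)
$$
has the nonzero faces
$$
[S,T]=\operatorname{cone}\{P_U\mid S\subset U\subset T,\ \dim U=k\}.
$$

Suppose $\dim S<k<\dim T$. Then $[S,T]$ is a copy of $\mathscr K(\dim T-\dim S,\,k-\dim S)$. We call it a *line* if $\dim T-\dim S=2$, and a *plane* if $\dim T-\dim S=3$. Lines and planes are copies of $\mathscr H(2)_+$ and $\mathscr H(3)_+$. Two subspaces of equal dimension are *adjacent* if their intersection has codimension one in each.

Every semilinear bijection of $\mathbf F^n$ acts on $L(\mathscr K(n,k))$ through its action on subspaces. We call an isomorphism $\varphi:L(\mathscr K(n,k))\to L(K)$ *standard* if $\varphi\circ G$ is linear for some $G\in\mathrm{GL}_n(\mathbf F)$. For $k=1$, the map $G$ itself acts linearly, by congruence. Note also that the linear map $X\mapsto k^{-1}(\operatorname{tr}X)I-X$ identifies $\mathscr K(n,k)$ with $\mathscr K(n,n-k)$, replacing $U$ by $U^\perp$.

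**LEMMA 2.3 (Exposing vectors).** *Let $k\le n-2$ and $0\ne h\in\mathbf F^n$. Any nonnegative functional on $\mathscr K(n,k)$ exposing the maximal face $[0,h^\perp]$ is a positive multiple of $X\mapsto h^*Xh$.*

*Proof.* Represent the functional by a Hermitian matrix $Y$. The projections $P_U$ with $U\subset h^\perp$ span the Hermitian matrices supported on $h^\perp$, so $Y$ compresses to zero there. Each such $P_U$ minimizes the functional among rank-$k$ projections, and hence commutes with $Y$. Thus $Y$ annihilates $h^\perp$. ∎

## 3. CONES WHOSE FACES FORM A PROJECTIVE PLANE

In the next three results, $K\subset V$ is a proper cone whose face lattice is that of a projective plane, with at least three points on each line. We do not assume Desargues' theorem. *Points* are extreme rays, which we identify with convenient generators, and *lines* are maximal proper faces. For a line $L$, put $W_L=\operatorname{span}L$. Then $\dim W_L\ge3$, and the relative boundary of $L$ is the union of its points.

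**LEMMA 3.1 (Spans).** *Distinct lines satisfy $W_L\cap W_M=\operatorname{span}(L\cap M)$.*

*Proof.* Suppose $u$ belongs to the left side but not the right. Then neither $u$ nor $-u$ lies in $K$. A chord of $L$ in direction $u$ through a relative interior point is therefore bounded. After scaling, its ends give $u=p-q$, where $p,q$ generate distinct points of $L$. Similarly $u=p'-q'$ for distinct points of $M$.

Now $p+q'=p'+q$. The smallest face containing this vector is the join of two points, so it is proper. But it contains all four points, and hence both $L$ and $M$. This is a contradiction. ∎

Fix a line $L$ and a nonnegative functional $y$ exposing it. Let $\pi:V\to V/W_L$ be the quotient map. Let $\mathbf A$ be the affine hyperplane $\{y=1\}$ of $V/W_L$, and $D$ its direction space. Normalize the points off $L$ by $y=1$.

**LEMMA 3.2 (Projection).** *The map $\pi$ is a bijection from the points off $L$ onto $\mathbf A$. For each point $r$ of $L$ there is a subspace $D_r\subset D$ whose translates in $\mathbf A$ are the images of the other lines through $r$. Each such line $M$ satisfies $D_r=\pi(W_M\cap\ker y)$, and $D=D_r\oplus D_s$ whenever $r\ne s$.*

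*Proof.* Let $M\neq L$ be a line through $r$. By Lemma 3.1, the kernel of $\pi$ on $W_M$ is $\mathbf Rr$. For $z\in\operatorname{ri}M$, the set $(z+\mathbf Rr)\cap M$ is a half-line ending at a point of $M$ other than $r$. Conversely, for any such point $p$ we have $p+tr\in\operatorname{ri}M$ for all $t>0$. Thus $\pi$ maps the points of $M$ other than $r$ bijectively onto
$$
X_M=\pi(\operatorname{ri}M)\cap\mathbf A.
$$
This is a relatively open convex set with nonzero direction space $D_M=\pi(W_M\cap\ker y)$.

Any two points lie on a line. Hence $\pi$ is injective on the points off $L$, their image $X$ is convex, and every segment in $X$ can be prolonged within $X$. Since $X$ affinely spans $\mathbf A$, it is open in $\mathbf A$.

If distinct lines $M,M'$ meet off $L$, then $X_M\cap X_{M'}$ is a single point, so $D_M\cap D_{M'}=0$.

Suppose instead that they meet at $r\in L$. Take a point $q$ of $M'$ off $L$, and a nonzero $d\in D_M$. Since $X$ is open, some line $N$ through $q$ has $d\in D_N$. It cannot meet $M$ off $L$, so it passes through $r$ and equals $M'$. Thus $D_M\subset D_{M'}$, and by symmetry the two are equal. Call this space $D_r$.

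Let $r\ne s$ be points of $L$, and let $a,b\in X$. The line joining $a$ to $r$ meets the line joining $b$ to $s$ in a point off $L$. This shows that $D=D_r\oplus D_s$, and that
$$
b-a=d_r+d_s,\quad d_r\in D_r,\ d_s\in D_s\quad\Longrightarrow\quad a+d_r\in X. \tag{3.1}
$$

Now take three distinct points $r,s,t$ of $L$, and fix $a_0\in X$. Write a small vector $d\in D_r$ as $d_s+d_t$, so that $a_0+d_s\in X$. Let $a\in X\cap(a_0+D_r)$. Applying (3.1) to $a$ and $a_0+d_s$ gives $a+d_s\in X$. Applying it to $a+d_s$ and $a_0$ then gives $a+d\in X$.

Thus $X\cap(a_0+D_r)$ is invariant under all small translations in $D_r$, and so equals $a_0+D_r$. Since $a_0$ and $r$ were arbitrary, $X=\mathbf A$. Finally, a line joining two points of $\operatorname{aff}X_M$, one of them in $X_M$, shares a point and a direction with $M$. It therefore equals $M$, so $X_M=\operatorname{aff}X_M$. ∎

**THEOREM 3.3 (Planes).** *The cone $K$ is linearly isomorphic to the cone of $3\times3$ positive semidefinite matrices over $\mathbf R$, $\mathbf C$, $\mathbf H$ or $\mathbf O$.*

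*Proof.* Choose noncollinear points $e_1,e_2,e_3$. Let $L_{ij}$ be the line joining $e_i$ and $e_j$, with span $W_{ij}$. Let $y_i$ expose the side opposite $e_i$, with $y_i(e_i)=1$. Put $T_{ij}=W_{ij}\cap\ker y_i\cap\ker y_j$. Lemmas 3.1 and 3.2 give
$$
V=\mathbf Re_1\oplus\mathbf Re_2\oplus\mathbf Re_3\oplus T_{12}\oplus T_{13}\oplus T_{23}.
$$
The spaces $T_{ij}$ have a common positive dimension, because three pairwise complementary spaces $D_r$ have equal dimensions.

By Lemma 3.2, the points off $L_{23}$ are
$$
p(x,w)=e_1+x+w+z+ae_2+be_3\qquad(x\in T_{12},\ w\in T_{13}),
$$
where $z\in T_{23}$ and $a,b\ge0$ are functions of $(x,w)$. The lines through $e_3$ have constant $x$, and those through $e_2$ have constant $w$. In particular, $a=0$ exactly when $x=0$, and $b=0$ exactly when $w=0$.

Fix $x$, and let $M$ be the corresponding line through $e_3$. If $x\neq0$, projection along $W_{13}$ shows that $x/a$ is constant on $M$. Thus $a=a(x)$, and similarly $b=b(w)$.

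The $T_{13}$-coordinate maps $W_M\cap\ker y_1$ onto $T_{13}$ with kernel $\mathbf Re_3$. On this space the $T_{23}$-coordinate is therefore a linear function of the $T_{13}$-coordinate. Apply this to $p(x,w)-p(x,0)$, noting that $z(x,0)=0$. We find that $z$ is linear in $w$. By symmetry it is bilinear.

Let $s=e_2+z_0+b_0e_3$ be a point of $L_{23}$ other than $e_2,e_3$. Then $z_0\ne0$ and $b_0>0$. In the coordinates $(x,w)$, the line joining $e_1$ to $s$ is the subspace $D_s$, which is the graph of a linear map $w=\sigma x$. Projecting along $W_{13}$ and along $W_{12}$ shows that, on this line,
$$
z(x,\sigma x)=a(x)z_0=b(\sigma x)\,z_0/b_0. \tag{3.2}
$$
Hence $a$ is a positive definite quadratic form, and the points of $L_{12}$ other than $e_2$ are $e_1+x+a(x)e_2$.

The same argument applies to the other sides. So $b$ is a positive definite quadratic form, and $b_0=c(z_0)$ for a positive definite quadratic form $c$ on $T_{23}$. Every $p(x,w)$ with $x,w\ne0$ lies on a line of the kind just considered. Thus (3.2) yields
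$$
c(z(x,w))=a(x)b(w).
$$

Hurwitz's theorem [7, Chapter V] says that a bilinear map with this property, between Euclidean spaces of equal dimension, is isometrically equivalent to multiplication in $\mathbf R$, $\mathbf C$, $\mathbf H$ or $\mathbf O$. We may therefore take $z=x\bar w$, and identify $V$ with the Hermitian matrices so that
$$
p(x,w)=\begin{pmatrix}1&\bar x&\bar w\\ x&|x|^2&x\bar w\\ w&w\bar x&|w|^2\end{pmatrix}.
$$
These points and those of $L_{23}$ are exactly the extreme rays of the semidefinite cone. ∎

We now return to the cones $\mathscr K(n,k)$. An isomorphism $\varphi:L(\mathscr K(n,k))\to L(K)$ is *tame* if its restriction to each plane is linear. Tameness passes to faces, and is unaffected by the identification $U\mapsto U^\perp$.

**COROLLARY 3.4 (Taming).** *Let $1\le k\le n-2$, let $K$ be any proper cone, and let $\varphi:L(\mathscr K(n,k))\to L(K)$ be an isomorphism. Then $\varphi\circ\tau$ is tame for some automorphism $\tau$ of $\mathbf F$, acting coordinatewise.*

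*Proof.* We use the fundamental theorem of projective geometry: every isomorphism of Desarguesian projective planes is induced by a semilinear bijection [1]. By Theorem 3.3, the restriction of $\varphi$ to a plane is therefore linear up to an automorphism of $\mathbf F$. All automorphisms of $\mathbf R$ and $\mathbf H$ are inner, and act linearly, so we may assume $\mathbf F=\mathbf C$.

The restriction to a plane is then linear exactly when its field automorphism is continuous. This in turn holds exactly when $\varphi$ is continuous on the extreme rays of any one line of the plane. Choose $\tau$ to make $\varphi\circ\tau$ linear on one coordinate plane $[S,T]$ with $\dim S=k-1$. Any two planes are joined by a chain of planes in which consecutive members share a line, so linearity spreads to all planes. ∎

## 4. A GLUING RULE

The lattice $L(\mathscr K(n,k))$ does not record the inner product of $\mathbf F^n$, since all of $\mathrm{GL}_n(\mathbf F)$ acts on it. For $1<k<n-1$ we must recover an inner product from the unknown cone. The next result reduces this task to small faces.

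**THEOREM 4.1 (Gluing).** *Let $n>k+2$, and let $\varphi:L(\mathscr K(n,k))\to L(K)$ be an isomorphism, where $K\subset V$ is proper. If $\varphi$ is standard on every face $[0,T]$ with $\dim T=k+2$, then $\varphi$ is standard.*

*Proof.* Choose a generator $x(U)$ of the ray corresponding to each $k$-dimensional subspace $U$. For each nonzero covector $h$ on $\mathbf F^n$, choose a nonnegative functional $y(h)$ exposing $\varphi[0,\ker h]$. For a positive definite Hermitian form $g$, put
$$
\|h\|_{U,g}^2=\max\{|h(u)|^2\mid u\in U,\ g(u)=1\}.
$$
By hypothesis and Lemma 2.3, each $T$ carries such a form $g_T$ with
$$
\langle y(h),x(U)\rangle=a_T(h)\,b_T(U)\,\|h\|_{U,g_T}^2\qquad(U\subset T,\ h|_T\ne0), \tag{4.1}
$$
where $a_T$ and $b_T$ are positive.

We first show that the forms $g_T$ can be taken to be restrictions of one form $g$. For $k=1$ any $g$ will do, since changing $g_T$ only changes $b_T$.

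Let $k\ge2$, let $T,T'$ be adjacent, and put $W=T\cap T'$. For $U\subset W$ and $h|_U\neq0$, equation (4.1) shows that
$$
\|h\|_{U,g_T}^2\big/\|h\|_{U,g_{T'}}^2=a(h)b(U)
$$
for some positive functions $a,b$. If $h_1,h_2$ have independent restrictions to $W$, they have the same nonzero restriction to $U=W\cap\ker(h_1-h_2)$. Hence $a(h_1)=a(h_2)$, and so $a$ is constant. It follows that $g_T$ and $g_{T'}$ are proportional on each $U\subset W$. Since $k\ge2$, they are proportional on $W$.

The spaces $T$ containing two given nonzero vectors $u,v$ are connected under adjacency. Thus $g_T(u)/g_T(v)$ does not depend on $T$. Fix $v$, and call this ratio $g(u)$. Any three vectors lie in some $T$, so $g|_T$ is proportional to $g_T$ for every $T$. For the same reason, the polarization of $g$ is a Hermitian form.

Now put $R(h,U)=\langle y(h),x(U)\rangle/\|h\|_{U,g}^2$ for $h|_U\ne0$. We claim that
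$$
R(h,U)/R(h',U)=R(h,U')/R(h',U') \tag{4.2}
$$
whenever all terms are defined. For adjacent $U,U'$ this follows from (4.1), which settles the case $k=1$. For $k\ge2$, choose $u\in U$ and $u'\in U'$ on which neither $h$ nor $h'$ vanishes. We can pass from $U$ to $U'$ through adjacent subspaces, each containing $u$ or $u'$, and (4.2) follows.

The functions $R(\cdot,U)$ are thus pairwise proportional, and any three of their domains intersect. We can rescale the vectors $x(U)$ to make these functions agree, and then rescale the $y(h)$ to make them equal to $1$. In a $g$-orthonormal basis, with $h$ written as a row, we obtain
$$
\langle y(h),x(U)\rangle=hP_Uh^*.
$$
Since the $x(U)$ span $V$, the rule $h(\Lambda v)h^*=\langle y(h),v\rangle$ defines a linear map $\Lambda$ with $\Lambda x(U)=P_U$. The injectivity lemma 2.1 completes the proof. ∎

## 5. RANK-TWO PROJECTIONS OF ORDER FOUR

The inner product first appears in $\mathscr K(4,2)$. All maximal faces of this cone are semidefinite cones, so none of them alone reveals it. We find it through the following lemma.

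Let $E$ be a real space of dimension $N\ge3$, with a symmetric bilinear form $(\cdot,\cdot)$ of signature $(1,N-1)$. A vector $v$ is *null* if $(v,v)=0$, and *timelike* if $(v,v)>0$.

**LEMMA 5.1 (Tensors).** *Let $\mathscr S\subset E\otimes E$ be a subspace of dimension at most $2N-1$. Suppose that for each nonzero null vector $\nu$ there are timelike vectors $b_\nu,c_\nu$ with $\nu\otimes b_\nu\in\mathscr S$ and $c_\nu\otimes\nu\in\mathscr S$. Then the vectors $b_\nu$ are all proportional.*

*Proof.* Complexify $E$ and $\mathscr S$. The complex null cone $\Gamma$ is irreducible, and its real points are Zariski dense. For $\mu\in\Gamma$, define $\rho_\mu:\mathscr S\to E$ as the restriction of $a\otimes b\mapsto(b,\mu)a$. If $\mu$ is real and nonzero, then $(b_\nu,\mu)\ne0$ for all $\nu$, so $\rho_\mu$ is onto.

The space $\{c\mid c\otimes\mu\in\mathscr S\}$ is the kernel of a matrix depending linearly on $\mu$. Choose a nonzero real $\mu_0\in\Gamma$ at which this matrix has its largest rank on $\Gamma$. Cramer's rule gives a polynomial map $c(\mu)$ with $c(\mu_0)=c_{\mu_0}$ and $c(\mu)\otimes\mu\in\mathscr S$ throughout $\Gamma$. Let $\Gamma'$ consist of the nonzero $\mu\in\Gamma$ for which $c(\mu)$ is not null and $\rho_\mu$ is onto. This set is Zariski open in $\Gamma$ and contains $\mu_0$.

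Fix $\mu\in\Gamma'$. Differentiating along $\Gamma$, we see that $\ker\rho_\mu$ contains
$$
c(\mu)\otimes\mu\qquad\text{and}\qquad c(\mu)\otimes w+(\partial_wc)(\mu)\otimes\mu\quad(w\in\mu^\perp).
$$
These tensors span at least $N-1$ dimensions, while $\dim\ker\rho_\mu\le N-1$. So every element of the kernel has the form $c(\mu)\otimes w+a\otimes\mu$.

If $\nu\otimes b_\nu$ had this form, we could reduce the second factor modulo $\mu$ and conclude that $b_\nu$ is proportional to $\mu$, or that $\nu$ is proportional to $c(\mu)$. Both are impossible, since in each pair exactly one vector is null. Therefore $(b_\nu,\mu)\ne0$, and we have shown
$$
\Gamma\cap b_\nu^\perp\subset\Gamma\setminus\Gamma'.
$$

The left side has pure codimension one in $\Gamma$, so it is a union of irreducible components of the right side. It also spans $b_\nu^\perp$. Hence the vectors $b_\nu$ have only finitely many directions.

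Return to real scalars. Finitely many proper subspaces cannot cover the null cone, so $E\otimes b\subset\mathscr S$ for some timelike $b$. Symmetrically, $c\otimes E\subset\mathscr S$ for some timelike $c$. By dimension, $\mathscr S=E\otimes b+c\otimes E$. Reducing the first factor of $\nu\otimes b_\nu$ modulo $c$ now shows that $b_\nu$ is proportional to $b$. ∎

**THEOREM 5.2 (Order four).** *Every tame isomorphism $\varphi:L(\mathscr K(4,2))\to L(K)$, where $K\subset V$ is proper, is standard.*

*Proof.* Put $\beta=\dim_{\mathbf R}\mathbf F$. The letters $l$ and $U$ denote subspaces of $\mathbf F^4$ of dimensions one and two.

*Step 1: Normalization.* We choose generators $x(U)$ of the extreme rays of $K$ so that, on each plane, $x(U)$ is a linear function of $P_U$.

Adjacent subspaces $U,U'$ lie on one line of $\mathscr K(4,2)$. By Lemma 2.2, the linear map inducing $\varphi$ on that line is unique up to scale. A choice of $x(U)$ thus determines a choice of $x(U')$, which we call its *transport*. Three mutually adjacent subspaces lie in a plane, so transport around a triangle is the identity.

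Fix $x(U_0)$ and transport it to the neighbours of $U_0$. If $U$ is complementary to $U_0$, their common neighbours are the spaces $l_0+l$ with $l_0\subset U_0$ and $l\subset U$. These are connected under adjacency, so all two-step paths give the same $x(U)$.

Finally, let $U,U'$ be adjacent. Choose a two-dimensional space $W$ that contains $U\cap U'$ and meets $U_0$ nontrivially. Both $x(U)$ and $x(U')$ are transports of $x(W)$, and hence of each other. This gives the required normalization.

*Step 2: Dimension.* If $u_1,u_2$ is a basis of $U$, put $\delta=|u_1|^2|u_2|^2-|u_1^*u_2|^2$. Then $\delta P_U$ is quadratic in each $u_i$ separately. By Step 1, applied to the planes $[u_i\mathbf F,\mathbf F^4]$, so is $\delta x(U)$. Thus $\delta x(U)$ is polynomial in each standard affine chart of the Grassmannian. In particular $x$ is real analytic and semialgebraic.

The boundary of $K$ is the union of two semialgebraic families of maximal faces. Each family has $3\beta$ parameters, and each face has dimension $3+3\beta$. Hence
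$$
\dim V\le4+6\beta. \tag{5.1}
$$
Let $\Omega$ be the set of $U$ at which $x$ and its first derivatives span $1+4\beta$ dimensions. The map $U\mapsto\mathbf Rx(U)$ is injective, so $\Omega$ is nonempty by the constant rank theorem. Its complement is a proper analytic subset of the Grassmannian.

*Step 3: Exposing functionals.* Let $u$ be a unit vector spanning $l$. Choose a nonnegative functional $y_l$ exposing $\varphi[l,\mathbf F^4]$, and put $Q_l(U)=\langle y_l,x(U)\rangle$. By Step 1 on the plane $[0,l^\perp]$, the rule
$$
q_l(h)=Q_l(\{u,h\}^\perp)\qquad(h\in l^\perp,\ |h|=1)
$$
defines a positive definite Hermitian form on $l^\perp$.

On the plane $[0,h^\perp]$, write $U=\{h,w\}^\perp$ for a unit vector $w\perp h$. Then $Q_l(U)$ is a nonnegative Hermitian form in $w$ that vanishes for $w\perp u$. It therefore equals $q_l(h)|w^*u|^2$. In other words,
$$
Q_l(U)=q_l(h)\,|(I-P_U)u|^2\qquad\text{for unit }h\perp l+U. \tag{5.2}
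$$

*Step 4: For $U\in\Omega$, the forms $q_l$ with $l\subset U$ are proportional on $U^\perp$.*

For a $2\times2$ Hermitian matrix $q$, put $\operatorname{adj}q=(\operatorname{tr}q)I-q$. Then $h^*qh=w^*(\operatorname{adj}q)w$ for orthonormal $h,w$.

Parametrize the subspaces near $U$ as graphs of maps $Z:U\to U^\perp$. For $l\subset U$, equation (5.2) shows that the second-order term of $Q_l$ at $Z=0$ is
$$
(Zu)^*B_l(Zu),\qquad B_l=\operatorname{adj}(q_l|_{U^\perp})\succ0.
$$
Exchange subspaces with their orthogonal complements. The same calculation shows that, for nonzero $h\in U^\perp$, a functional exposing $\varphi[0,h^\perp]$ has second-order term $(Z^*h)^*C_h(Z^*h)$ with $C_h\succ0$.

Identify $A\otimes B\in\mathscr H(2)\otimes_{\mathbf R}\mathscr H(2)$ with the quadratic form $\operatorname{Re}\operatorname{tr}(Z^*BZA)$. Evaluation on rank-one matrices $Z$ shows that this identification is injective. Our second-order terms become $uu^*\otimes B_l$ and $C_h\otimes hh^*$.

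All the functionals involved annihilate $x(U)$ and the first derivatives of $x$ at $U$. By (5.1), they span at most $2\beta+3$ dimensions, and so do their second-order terms. Apply Lemma 5.1 to $E=\mathscr H(2)$ with the determinant form, for which $N=\beta+2$. The matrices $B_l$ are proportional, as claimed.

*Step 5: The inner product.* Choose independent $l_1,\dots,l_4$ with all pairwise sums in $\Omega$. The spaces $l_i^\perp$ are the coordinate hyperplanes of a basis. By Step 4, the forms $q_{l_i}$ are proportional on the pairwise intersections. The constants are consistent, as we see by evaluating on the triple intersections. After rescaling, the four forms are therefore restrictions of one Hermitian form $q$ on $\mathbf F^4$.

For a dense set of $l$, we have $l\not\subset l_1+l_2+l_3$ and $l+l_i\in\Omega$ for $i=1,2,3$. The spaces $l^\perp\cap l_i^\perp$ are then the three coordinate planes of a basis of $l^\perp$. On each of them $q_l$ is proportional to $q$, with the same constant. Thus $q_l$ is a positive multiple of $q|_{l^\perp}$. In particular $q$ is positive semidefinite, of rank at least three.

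Let $A_U$ be $\operatorname{adj}(q|_{U^\perp})$, extended by zero on $U$. By (5.2), for a dense set of vectors $u$ the function $U\mapsto u^*A_Uu$ is a linear function of $x(U)$. The corresponding matrices $uu^*$ span $\mathscr H(4)$, so there is a linear map $\Lambda:V\to\mathscr H(4)$ with $\Lambda x(U)=A_U$.

Suppose $q(h)=0$ for some $h\ne0$, and take a nonzero $u\perp h$. The functional $v\mapsto u^*(\Lambda v)u$ is nonnegative on $K$. It is nonzero, because $q$ does not vanish on $u^\perp$. Yet it vanishes on the two maximal faces $\varphi[u\mathbf F,\mathbf F^4]$ and $\varphi[0,h^\perp]$. This is impossible, so $q$ is positive definite.

Write $q(h)=|(G^*)^{-1}h|^2$ with $G$ invertible. The adjugate of a positive definite matrix is a positive multiple of its inverse. So, up to a positive factor depending on $U$, the number $u^*A_Uu$ equals
$$
\max_{0\ne h\in U^\perp}\frac{|h^*u|^2}{q(h)}=|(I-P_{GU})Gu|^2.
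$$
Thus $A_U$ is a positive multiple of $G^*(I-P_{GU})G$. Follow $\Lambda$ by the inverse congruence and then by $X\mapsto\frac12(\operatorname{tr}X)I-X$. The resulting map sends $x(U)$ to a positive multiple of $P_{GU}$, and Lemma 2.1 applies. ∎

## 6. RIGIDITY OF MATRIX SETS

We can now assemble the pieces.

**THEOREM 6.1 (Projections).** *Let $n\ge3$ and $0<k<n$. Any proper cone $K$ whose face lattice is isomorphic to that of $\mathscr K(n,k)$ is linearly isomorphic to $\mathscr K(n,k)$. Moreover, if $k=1$ and $\varphi$ is the given lattice isomorphism, then $\varphi\circ\tau$ is linear for some automorphism $\tau$ of $\mathbf F$.*

*Proof.* Since $\mathscr K(n,n-1)\cong\mathscr K(n,1)$, we may assume $k\le n-2$. By Corollary 3.4, it suffices to show that tame isomorphisms are standard.

For $k=1$ this is the definition of tameness when $n=3$, and follows from the gluing theorem 4.1 when $n>3$. For $k=2$ it follows from Theorems 5.2 and 4.1.

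For $k>2$, orthogonal complementation identifies $\mathscr K(k+2,k)$ with $\mathscr K(k+2,2)$, which settles the case $n=k+2$. A further application of Theorem 4.1 settles all larger $n$. ∎

Call a proper cone *strictly convex* if all its nonzero proper faces are rays. Recall that the symmetric cones are the direct sums of rays, second-order cones, semidefinite cones over $\mathbf R$, $\mathbf C$ and $\mathbf H$, and the $3\times3$ semidefinite cone over $\mathbf O$ [7].

**THEOREM 6.2 (Modular faces).** *A proper cone $K$ has a modular face lattice if and only if it is a direct sum of strictly convex cones and symmetric cones.*

*Proof.* The face lattice of a direct sum is the product of the face lattices. Those of the listed summands either have length at most two or are lattices of projective spaces, so they are modular.

Conversely, suppose $L(K)$ is modular. It has finite length, and every element is a join of atoms. By the Birkhoff–Menger theorem [5, Chapter IV], it is a product of two-element lattices and lattices of projective spaces with at least three points on each line.

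Let $K_1,\dots,K_r$ be the faces corresponding to the factors. Lemma 2.1 shows that the addition map from their external direct sum onto $K$ is an isomorphism.

A factor of length at most two gives a strictly convex cone. A factor of length three is covered by Theorem 3.3. By the Veblen–Young theorem [1], a factor of length $n\ge4$ is the subspace lattice of an $n$-dimensional space over a division ring. Apply Theorem 3.3 to one of its planes. That plane is Desarguesian, so the ring is $\mathbf R$, $\mathbf C$ or $\mathbf H$. Theorem 6.1 with $k=1$ now identifies the summand. ∎

## 7. THE SPECTRAL AND TRACE NORMS

The spectral norm ball is affinely equivalent to $\{0\preceq X\preceq I\}$. We write the cone over it as
$$
\mathscr B=\{(A,B)\in\mathscr H(n)_+\times\mathscr H(n)_+\mid A+B\in\mathbf RI\}.
$$
Its extreme rays are generated by the pairs $(I-P_U,P_U)$, with $U$ of any dimension. Its nonzero faces correspond to the intervals $[S,T]$ of subspaces. The cone over the trace norm ball is isomorphic to the dual cone $\mathscr B^*$. All faces of both cones are exposed [4], so their lattices are opposite.

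**LEMMA 7.1 (Pairs).** *Let $\mathscr E\subset\mathscr H(n)\times\mathscr H(n)$ be a subspace of dimension $\dim\mathscr H(n)+1$, where $n\ge3$. Suppose that, for every subspace $U$, it contains a pair $(A_U,B_U)$ of positive semidefinite matrices with $\ker A_U=U=\operatorname{range}B_U$. Then these pairs generate the cone of all positive semidefinite pairs in $\mathscr E$, and that cone is linearly isomorphic to $\mathscr B$.*

*Proof.* After a substitution $(A,B)\mapsto(G^*AG,\,G^{-1}B(G^*)^{-1})$, we may assume that the pair for $U=0$ is $(I,0)$. For each unit vector $u$, scale the pair for $u\mathbf F$ to the form $(A_u,uu^*)$. Projection of $\mathscr E$ to the second component is onto, so its kernel is $\mathbf R(I,0)$. Thus $B$ determines $A$ linearly, modulo $I$.

Fix a two-dimensional $U$. For $B$ supported on $U$, let $\Theta(B)$ be the compression of the corresponding $A$ to $U$, taken modulo $P_U$. Then $\Theta(uu^*)$ is a negative multiple of the class of $uu^*$.

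If $u,v$ is an orthonormal basis of $U$, then $P_U=uu^*+vv^*$, so $\Theta(P_U)$ is a multiple of the class of $uu^*$. This holds for every $u$, whence $\Theta(P_U)=0$. So $\Theta$ induces an endomorphism of the quotient by $\mathbf RP_U$, and every vector is an eigenvector. This endomorphism is therefore multiplication by a negative constant $-c_U$.

Since $\Theta(B_U)=0$, we may scale so that $B_U=P_U$. Then $A_U=A_u+A_v+tI$ for some real $t$. Applying both sides to $v$ gives $A_uv=-tv$. Thus every vector orthogonal to $u$ is an eigenvector of $A_u$, and so $A_u=c(u)(I-uu^*)$.

Here $c(u)=c_U$ for every two-dimensional $U$ containing $u$. Hence $c(u)$ is a constant $c>0$, and $\mathscr E=\{(A,B)\mid A+cB\in\mathbf RI\}$. It follows that each $(A_U,cB_U)$ is a positive multiple of $(I-P_U,P_U)$. ∎

**THEOREM 7.2 (Norm balls).** *For $n\ge3$, the unit balls of the spectral norm and the trace norm on $\mathscr H(n)$ are determined by their faces.*

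*Proof.* *The spectral norm.* Let $K\subset V$ be proper with $L(K)\cong L(\mathscr B)$. Label its nonzero faces $[S,T]$, and choose generators $x(U)$ of its extreme rays. Put $e=x(0)$, and let $\pi:V\to V/\mathbf Re$ be the quotient map. The cone $\pi K$ contains no line, and its faces correspond to the faces $[0,T]$ of $K$. To apply Theorem 6.1, we must show that it is closed.

First, the rays $\mathbf R_+x(l)$ with $\dim l=1$ form a closed family. Let $z$ generate a limit ray, and let $[S,T]$ be its smallest face. For every $W$ of codimension two, the vectors $x(l)+e+x(W)$ lie on the boundary of $K$. Hence so does $z+e+x(W)$. This gives $T+W\ne\mathbf F^n$ for all such $W$, so $\dim T\le1$. Likewise $z+x(\mathbf F^n)$ lies on the boundary, so $S\ne0$. Thus $S=T$ is one-dimensional.

Second, the vectors $\pi x(l)$ generate $\pi K$. If $\dim U\ge2$, then $e+x(U)\in\operatorname{ri}[0,U]$. We can therefore write
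$$
e+x(U)=\alpha e+\gamma x(U)+w,
$$
where $w$ is a nonzero nonnegative combination of vectors $x(U')$ with $0\ne U'\subsetneq U$. Since $e$ is extreme, $\gamma<1$. So $\pi x(U)=(1-\gamma)^{-1}\pi w$, and the claim follows by induction on $\dim U$.

The cone $\pi K$ is thus generated by a compact set whose convex hull misses the origin, and is closed. After relabelling by an automorphism of $\mathbf F$, Theorem 6.1 gives a linear surjection $B:V\to\mathscr H(n)$ with kernel $\mathbf Re$, such that $B(x(U))$ is positive semidefinite with range $U$.

The same argument at $x(\mathbf F^n)$ gives a linear map $A$ with kernel $\mathbf Rx(\mathbf F^n)$, such that $A(x(U))$ is positive semidefinite with range $\tau(U^\perp)$, for some automorphism $\tau$.

By compactness, $B$ maps the family of rays $\mathbf R_+x(l)$ homeomorphically onto projective space. Hence $l\mapsto\tau(l^\perp)$ is continuous. So $\tau$ is continuous, and can be absorbed into $A$. The map $(A,B)$ is injective, and Lemma 7.1 applied to its image gives $K\cong\mathscr B$.

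*The trace norm.* Now let $L(K)$ be opposite to $L(\mathscr B)$. The extreme rays of $K$ form two families, labelled by one-dimensional subspaces $l$ and by hyperplanes $H$. They generate maximal faces $F_+$ and $F_-$, each with the face lattice of $\mathscr H(n)_+$. For each subspace $U$ there is a maximal face, containing exactly the rays with labels $l\subset U$ and $H\supset U$, and there are no other maximal faces. So the rays labelled $l$ and $H$ lie in a common proper face exactly when $l\subset H$.

After relabelling, Theorem 6.1 identifies $F_+$ linearly with $\mathscr H(n)_+$ so that $uu^*$ has label $u\mathbf F$. It also identifies $F_-$ with $\mathscr H(n)_+$ so that $hh^*$ has label $(\tau h)^\perp$, for some automorphism $\tau$.

The relation $u\perp\tau h$ is closed, since it says that a sum of two vectors lies on the boundary of $K$. Restricting to a coordinate projective line, we find that $\tau$ has a closed graph there. So $\tau$ is continuous, and can again be absorbed.

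Project $K$ along $\operatorname{span}F_+$. The image is that of $F_-$. It has a compact base, since a functional exposing $F_+$ is positive on $F_-\setminus\{0\}$. Every extreme vector of $F_-$ becomes interior to $K$ when we add a suitable vector of $F_+$, so it projects to the interior of the image. The image is therefore a ray, and $\dim V=\dim\mathscr H(n)+1$.

Restriction to the spans of $F_+$ and $F_-$ embeds $V^*$ in $\mathscr H(n)\times\mathscr H(n)$. Under this embedding, $K^*$ consists of the positive semidefinite pairs. A functional exposing the maximal face labelled $U$ gives a pair $(A_U,B_U)$ as in Lemma 7.1. Thus $K^*\cong\mathscr B$, and $K\cong\mathscr B^*$. ∎

## 8. EXAMPLES

The bound $n\ge3$ in Theorem 6.1 is needed. A base of $\mathscr H(2)_+$ is a Euclidean ball, which shares its face lattice with every strictly convex body of dimension at least two.

For a vector $\mu\in\mathbf R^n$ with nonincreasing entries, the *Schur–Horn orbitope* is the convex hull of $\{X\in\mathscr H(n)\mid\lambda(X)=\mu\}$. For these sets we can answer our question completely.

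**COROLLARY 8.1 (Orbitopes).** *Let $n\ge3$ and let $\mu$ be nonconstant. The Schur–Horn orbitope of $\mu$ is determined by its faces if and only if $\mu$ has exactly two distinct entries.*

*Proof.* With two distinct entries the orbitope is affinely equivalent to a Fantope, and Theorem 6.1 applies.

Suppose there are at least three. After a translation we may assume that all are positive. Let $\mathbf 1=(1,\dots,1)^T$, and choose $\nu\notin\operatorname{span}\{\mu,\mathbf 1\}$ constant on each block of equal entries of $\mu$. For small $t$, let $K_t\subset\mathscr H(n)$ be the cone generated by the orbitope of $\mu_t=\mu+t\nu$. We keep $t$ small enough that $\nu\notin\operatorname{span}\{\mu_t,\mathbf 1\}$.

All faces of these orbitopes are exposed [3]. An extreme point is a multiple of $I$ plus a positive combination of the projections onto a flag of subspaces. It maximizes a linear functional exactly when each of those projections does so among projections of its own rank. This condition does not involve $t$, so the lattices $L(K_t)$ are isomorphic.

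Suppose the cones $K_t$ were all linearly isomorphic. A semialgebraic family of nonempty sets over an interval has a piecewise smooth selection [6]. So, near some $t_0$, there are isomorphisms $\Psi_t:K_{t_0}\to K_t$ depending smoothly on $t$, with $\Psi_{t_0}$ the identity. Let $D$ be the derivative at $t_0$.

Let $X=Q(\operatorname{Diag}\mu_{t_0})Q^*$ with $Q$ unitary. The eigenvalue vector of $\Psi_tX$ is a multiple of $\mu_t$. Differentiating gives
$$
DX\in Q(\operatorname{Diag}\nu)Q^*+\mathbf RX+\{ZX-XZ\mid Z^*=-Z\}.
$$
This condition is preserved when we average $D$ over unitary similarities. The averaged map commutes with those similarities, so it sends every $X$ into $\operatorname{span}\{X,I\}$. Taking $Q=I$ and comparing diagonals, we obtain $\nu\in\operatorname{span}\{\mu_{t_0},\mathbf 1\}$, a contradiction. ∎

**EXAMPLE 8.2.** For $n\ge3$ and $0<k<n$, the cone
$$
\{X\in\mathscr H(n)\mid\lambda_1(X)+\dots+\lambda_k(X)\le0\}
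$$
is the negative of the dual of $\mathscr K(n,k)$. The real case with $n=4$ and $k=2$ is [11, Example 6.4].

Suppose a proper cone $K$ has the same lattice of exposed faces as this cone, and suppose all faces of $K^*$ are exposed. Duality reverses the lattice of exposed faces, so $L(K^*)\cong L(\mathscr K(n,k))$. By Theorem 6.1, $K$ is linearly isomorphic to the displayed cone. We have not determined whether the assumption on $K^*$ can be removed.
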